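# The Price of Mini-Batches in Fairness via Independence: Three Regimes for Two-Layer ReLU Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Independence penalties such as distance covariance are evaluated on mini-batches. We ask how heavily a bounded batch penalty must be weighted if it is to expose, for every data distribution, a demographic parity gap $\epsilon$ between two equally likely groups. The gap may be produced by any head with one hidden layer of $k$ ReLU units on a $d$-dimensional real representation. For $Cd\le k\le e^{cd}$ and $\epsilon\le1/3$, we determine the logarithm of the least multiplier as a function of the batch size, up to powers of $\log(kd/\epsilon)$ in its value and in the thresholds. The multiplier is $\exp(\tilde\Theta(d^2))$ for batches between $d$ and $kd/\epsilon$, it is $\exp(\tilde\Theta(d))$ between $kd/\epsilon$ and $kd/\epsilon^2$, and it is constant beyond. The same law governs the number of batches in a non-adaptive audit that keeps a fixed number of bits per batch. Both exponential rates are attained by distance covariance after a batch-dependent quantization of the features. The results are information-theoretic and do not give efficient algorithms.

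## 1 Introduction

A learned representation is often reused with prediction heads that were not present during training. It is therefore desirable that no head can treat two demographic groups very differently. Independence between the representation and the sensitive attribute guarantees this, and a common way to promote it is to add a dependence statistic to the loss.

Huang and Liu [1] use distance covariance (DC) [2] and conditional distance covariance (CDC) [3] for this purpose, applied to a prediction or a feature map. Their image models place a two-layer ReLU head on an encoder, evaluate the penalty batch by batch, and raise its multiplier by dual ascent. They ask which batch size is needed, and bound the deviation of the batch statistic from its population value.

An accurate estimate of the statistic is not yet a fairness guarantee. Multiplying the features by $\delta$ multiplies DC by $\delta$, while a rescaled head makes the same decisions as before. We therefore optimize over all penalties and ask what a batch of a given size can guarantee about decisions.

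One might expect many small batches to substitute for a large one at a polynomial cost. This is false, and the cost does not decrease gradually with the batch size. Our contributions are the following, under the assumptions of Theorem 1.

(1) **We determine the trade-off between batch size and multiplier, up to logarithmic factors in the exponent and the thresholds.** There are two plateaus. They end near $kd/\epsilon$ and $kd/\epsilon^2$, the sample sizes for realizable and agnostic learning of the head.

(2) **We prove lower bounds for every bounded batch penalty.** No choice of dependence measure avoids an exponential cost in $d$. On the first plateau the exponent is quadratic in $d$.

(3) **We match these bounds with distance covariance penalties.** Part of the batch defines a partition of feature space, and the rest measures DC between the cell and the attribute. The exponent depends only polylogarithmically on the width of the head.

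Below, $c$ and $C$ denote sufficiently small and sufficiently large absolute constants, and $L=\log(kd/\epsilon)$.

## 2 Related Works

Batch penalties are in-processing methods. Within that family, FERMI [4] gives a convergent stochastic algorithm, and Troxell et al. [5] relate per-batch constraints to aggregate fairness. Both concern the predictor being trained.

For downstream heads, adversarial training [6] bounds the gap through an optimal adversary. Gitiaux and Rangwala [7] and Jovanović et al. [8] obtain certificates by smoothing or discretizing the encoder. Ajarra and Basu [9] study the sample complexity of auditing a model class. These guarantees allow the whole sample to be examined at once.

The closest model is that of statistical queries on several samples. Feldman and Ghazi [10] separate queries on $b$ samples from queries on $b+1$ samples, using hyperplanes over finite fields. Our first lower bound rests on the same principle: random linear parameters hide information until the batch contains a linear dependence. The new point is that ReLU heads make such dependences as rare as $e^{-\Omega(d^2)}$, even when the batch size is proportional to the number of weights. Our second lower bound combines parity-like functions with moment-matching step functions, as used in [11].

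The upper bounds also borrow ideas. The first uses maximum-volume bases [12] and an infer-and-recurse scheme from comparison-based learning [13]. The second uses covers built from unlabeled data [14] and decorrelation by conditioning [15]. Its last step is related to Jain and Zhang's bound on one-way communication by mutual information and VC dimension [16].

Table 1 places the result among these works.

| Work | Quantity controlled | Role of the batch size |
|---|---|---|
| DC and CDC [1] | Error of the statistic | Sufficient size |
| FERMI [4] | Stationarity of training | Any size |
| Certificates [7, 8] | Gaps of all heads, for restricted encoders | Whole sample |
| Multi-sample queries [10] | Query complexity of learning | Separation at one size |
| This paper | Gaps of all width-$k$ heads, for any encoder | Trade-off up to logarithms |

*Table 1: Guarantees and their dependence on the batch size.*

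## 3 Batch Penalties and Distance Covariance

Subsection 3.1 defines the least multiplier. Subsection 3.2 states the trade-off, and Subsection 3.3 describes the penalties that attain it.

### 3.1 Definitions

Let $P$ be the law of a feature vector $Y\in\mathbb R^d$ and an attribute $Z$ that is uniform on $\{-1,1\}$. No assumption is made on the law $\mu$ of $Y$. We write $P^\perp$ for the product of the marginals and put
$$\nu(A)=\mathbb E[Z\,\mathbf 1_A(Y)].$$
Then $|\nu(A)|\le\mu(A)$, and a decision set $A$ has demographic parity gap
$$\Delta\mathrm{DP}(A)=|P(Y\in A\mid Z=1)-P(Y\in A\mid Z=-1)|=2|\nu(A)|.$$

**Definition 1.** The class $\mathcal H_k$ consists of the sets $\{f>0\}$, where
$$f(y)=c_0+\sum_{j=1}^kc_j\,(\langle w_j,y\rangle+\beta_j)_+$$
has arbitrary real parameters. A law is *$\epsilon$-unfair* if $\Delta\mathrm{DP}(H)\ge\epsilon$ for some $H\in\mathcal H_k$.

**Definition 2.** A *penalty* of batch size $b$ is a Borel function $\ell:(\mathbb R^d\times\{-1,1\})^b\to[-1,1]$. Its mean on an i.i.d. batch is $\mathbb E_P\ell$. It is *centered* if $\mathbb E_P\ell=0$ whenever $Y\perp Z$. The *least multiplier* is
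$$\Lambda(b)=\inf\{\lambda>0:\ \text{some centered }\ell\text{ has }\lambda\,\mathbb E_P\ell\ge1\text{ for every }\epsilon\text{-unfair }P\}.$$

The function $\Lambda$ is nonincreasing and at least $1$.

Centering costs little. If $\bar\ell$ is the average of $\ell$ over all $2^b$ values of the attributes, then $\mathbb E_P\bar\ell=\mathbb E_{P^\perp}\ell$, and $(\ell-\bar\ell)/2$ is a centered penalty. Thus the lower bounds below also apply, up to a factor of two, to the excess $\mathbb E_P\ell-\mathbb E_{P^\perp}\ell$ of any biased statistic.

### 3.2 The multiplier as a function of the batch size

**Theorem 1 (Three regimes).** *Let $Cd\le k\le e^{cd}$ and $0<\epsilon\le1/3$. Then $\Lambda(b)=\infty$ for $b\le d$, and the following hold.*

1. *If $CdL\le b\le c\,kd/\epsilon$, then*
$$c\,d^2\log(k/d)\le\log\Lambda(b)\le C\,d^2L^4.$$
*The upper bound improves to $Cd^2L$ when $b\ge d^2+d+2$.*

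2. *If $C\,kdL/\epsilon\le b\le c\,kd/(\epsilon^2L)$, then*
$$c\,d\log(k/d)\le\log\Lambda(b)\le C\,dL.$$

3. *If $b\ge C\,kdL/\epsilon^2$, then $1\le\Lambda(b)\le2$.*

*Proof.* See Appendix E. ∎

If also $k\ge d^2$, $\epsilon\ge1/k$ and $b\ge d^2+d+2$, the exponents match up to constants. The three values are then
$$k^{\Theta(d^2)},\qquad k^{\Theta(d)},\qquad\Theta(1).$$
The second range is nonempty once $\epsilon$ is below a small multiple of $L^{-2}$.

The lower bounds hold for all smaller batches as well.

**Theorem 2 (Lower bounds).** *Under the assumptions of Theorem 1:*

*(a) $\Lambda(b)\ge(k/d)^{cd^2}$ for $b\le c\,kd/\epsilon$, and $\Lambda(b)=\infty$ for $b\le d$.*

*(b) $\Lambda(b)\ge(k/d)^{cd}$ for $b\le c\,kd/(\epsilon^2\log k)$.*

*Proof.* See Appendix B. ∎

The laws in (a) lie extremely close to a decision boundary, so this part relies on the features being real-valued. The laws in (b) have only integer and standard Gaussian coordinates.

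### 3.3 Partition forms

Suppose the first $b-2$ feature vectors, called *anchors*, determine a possibly random finite partition $\mathcal A$ of $\mathbb R^d$. Set
$$\ell=z_{b-1}z_b\,\Pr(y_{b-1}\text{ and }y_b\text{ lie in the same atom of }\mathcal A).$$
The last two samples are independent of each other and of $\mathcal A$, so
$$\mathbb E_P\ell=\mathbb E\sum_{A\in\mathcal A}\nu(A)^2.\tag{3.1}$$
In particular, $\ell$ is centered and has nonnegative mean.

The sum in (3.1) equals $\mathcal V^2(e_{\mathcal A}(Y),Z)/\sqrt2$, where $\mathcal V^2$ is distance covariance and $e_{\mathcal A}(Y)$ is the one-hot code of the atom containing $Y$. This follows from $\|e-e'\|=\sqrt2(1-\mathbf 1\{e=e'\})$ and $|z-z'|=1-zz'$.

**Theorem 3 (Small batches).** *Let $d,k\ge1$ and $0<\epsilon\le1/3$. There are centered penalties, obtained as limits of partition penalties, such that every $\epsilon$-unfair law satisfies*

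*(a) $\mathbb E_P\ell\ge\exp(-Cd^2L^4)$, with batch size at most $CdL$;*

*(b) $\mathbb E_P\ell\ge\exp(-Cd^2L)$, with batch size $d^2+d+2$.*

*Proof.* See Appendix C. ∎

The next result applies to arbitrary heads. For a family $\mathcal H$ of sets, let $\Pi(n)$ be the largest number of subsets that it cuts from $n$ points. Let $\Pi^*(N)$ be the largest number of atoms generated by $N$ of its members.

**Theorem 4 (Intermediate batches).** *Let $\mathcal H$ be a countable family of Borel sets, and let $n,N\ge1$. There is a partition penalty of batch size $2n+2$ such that, for every $P$ and every $H\in\mathcal H$,*
$$|\nu(H)|\le\sqrt{\Pi^*(N)\,\mathbb E_P\ell}+\frac{3\log_2\Pi(2n)+5}{n}+\frac{\log_2\Pi^*(N+1)}{N+1}.$$

*Proof.* See Appendix D. ∎

The growth function thus sets the batch size, while the dual growth function sets the multiplier. For ReLU heads, the first is governed by the number of weights and the second by the feature dimension.

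## 4 The Fair Classification Problem

Let an encoder with parameter $\theta$ induce the law $P_\theta$, and consider the objective
$$\mathcal L(\theta)+\lambda\,\mathbb E_{P_\theta}\ell.$$
Assume $\mathcal L\ge0$, and assume some $\theta_0$ with features independent of $Z$ has $\mathcal L(\theta_0)<1$. A constant encoder with binary cross-entropy is an example.

If $\lambda>\Lambda(b)$, a suitable penalty ensures that no parameter whose objective is at most that of $\theta_0$ is $\epsilon$-unfair. If $\lambda<\Lambda(b)/2$, every penalty charges some $\epsilon$-unfair law less than one unit more than its independent counterpart. A dual ascent step of size $\beta$ raises $\lambda$ by at most $\beta$, so Theorem 2 also limits how quickly such a guarantee can be reached.

The same quantity controls data requirements. A *$B$-bit audit* summarizes each of $T$ independent batches by $B\ge1$ bits. The summary rules are fixed in advance and may be independently randomized. From the summaries, the audit must distinguish independent laws from $\epsilon$-unfair laws with error probability at most $1/3$. Let $T_B(b)$ be the least possible $T$.

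**Proposition 5.** *For all $b$ and $B$,*
$$\sqrt{\frac{\Lambda(2b)}{5\cdot2^B}}\le T_B(b)\le13\,\Lambda(b)^2.$$

*Proof.* For the upper bound, take $\lambda$ slightly above $\Lambda(b)$ and a corresponding $\ell$. Report a random sign with mean $\ell$ for each batch, and threshold the average at $1/(2\lambda)$. Chebyshev's inequality bounds the error by $4\lambda^2/T$.

For the lower bound, let $e_t$ be the probability vector of the $t$-th summary, as a function of its batch. Put $v_t=e_t-\bar e_t$. The audit distinguishes an $\epsilon$-unfair $P$ from $P^\perp$, so $\sum_t\|\mathbb E_Pv_t\|_1\ge2/3$. On a pair of batches define
$$\ell=\frac1{2T}\sum_t\langle v_t(\text{first batch}),v_t(\text{second batch})\rangle.$$
This is a centered penalty, since $\|v_t\|_2\le\sqrt2$. By Cauchy–Schwarz, $\mathbb E_P\ell\ge2^{1-B}/(9T^2)$. ∎

For fixed $B$, the number of batches therefore has the three regimes of Theorem 1.

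**Remark (Other attributes and equalized odds).** The proofs of Theorems 3 and 4 remain valid when $Z$ is replaced by a vector $\xi$ with $\|\xi\|\le1$, products by inner products, and $|\nu|$ by $\|\nu\|$. For a finite-valued attribute $Z$ and label $U$ with known joint law, take
$$\xi_{z,u}=2^{-1/2}\,\mathbf 1\{U=u\}\big(\mathbf 1\{Z=z\}-P(Z=z\mid U=u)\big).$$
Then $\nu(H)=0$ expresses equalized odds, and (3.1) is a weighted CDC.

## 5 Conclusion

For two-layer ReLU heads, the worst-case cost of exposing unfairness through a batch penalty falls in two steps, from $\exp(\tilde\Theta(d^2))$ to $\exp(\tilde\Theta(d))$ to a constant. Distance covariance on batch-dependent cells attains both exponential rates, and no other bounded statistic improves them beyond logarithmic factors in the exponent.

The penalties constructed here are neither smooth nor claimed to be efficiently computable. The lower bounds concern a fixed rule applied to each batch. They do not cover an adversary or a feature memory that persists between batches. The corresponding trade-off for such methods remains to be determined.

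## Appendix A. Some useful lemmas

**Lemma 1 (Counting patterns).** *For affine functions $g_1,\dots,g_N$ on $\mathbb R^d$, the vector $(\mathbf 1\{g_i>0\})_i$ takes at most $(N+1)^d$ values. Consequently, $\mathcal H_k$ satisfies*
$$\Pi(n)\le(n+1)^{2k(d+1)+1},\qquad\Pi^*(N)\le(Nk+1)^{2d}.$$

*Proof.* The first statement is the standard bound for arrangements.

On $n$ points, the hidden units have at most $(n+1)^{k(d+1)}$ activation patterns. Given a pattern, the outputs are linear in the $k(d+1)+1$ parameters $(c_0,c_jw_j,c_j\beta_j)$.

For $N$ fixed networks, the hidden units cut $\mathbb R^d$ into at most $(Nk+1)^d$ regions. On each region, all $N$ outputs are affine. ∎

**Lemma 2 (VC inequalities, [17, Chapter 12]).** *Let $\mathcal H$ be countable, let $H\in\mathcal H$, and draw $n$ points from $\mu$, with empirical measure $\mu_n$.*

*(a) The probability that some $H'\in\mathcal H$ agrees with $H$ on the sample and has $\mu(H\triangle H')>t$ is at most $2\Pi(2n)2^{-nt/2}$.*

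*(b) $\Pr(\sup_{H'\in\mathcal H}|\mu_n(H')-\mu(H')|>t)\le8\Pi(n)e^{-nt^2/32}$.*

**Lemma 3 (Short inclusion–exclusion, see [18]).** *Let $D=\{g_1\ge0,\dots,g_k\ge0\}$ with each $g_j$ affine. Let $\Sigma$ consist of the index sets $J$ for which $D\cap\{g_j=0,\ j\in J\}$ is nonempty. Then*
$$\mathbf 1_D=\sum_{J\in\Sigma}(-1)^{|J|}\prod_{j\in J}\mathbf 1\{g_j<0\}.$$

*Proof.* The identity is clear on $D$, and also when $D$ is empty. For $y\notin D$, intersect $D$ with a box that contains $y$ and meets every nonempty face. Rays from $y$ enter this polytope exactly through the faces $\{g_j=0\}$ with $g_j(y)<0$. Project these faces centrally from $y$ onto a separating hyperplane. Their images are compact convex sets with the same intersection pattern and a convex union. Additivity of the Euler characteristic shows that the sum vanishes at $y$. ∎

**Lemma 4 (Rado–Horn theorem, [19]).** *A finite family of vectors can be split into $r$ linearly independent families if and only if every subfamily $I$ satisfies $|I|\le r\cdot\operatorname{rank}(I)$.*

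**Lemma 5 (Hobby–Rice theorem, [20]).** *For any $p$ integrable functions on $[0,1]$, some $\{-1,1\}$-valued step function with at most $p$ jumps is orthogonal to all of them.*

## Appendix B. Proof of Theorem 2

The assumptions make both $d$ and $k/d$ larger than any prescribed absolute constant. Unused feature coordinates are set to zero. Fix a centered penalty $\ell$ with $\mathbb E_P\ell\ge1/\lambda$ for all $\epsilon$-unfair $P$.

### B.1 Part (a)

**Construction.** Put $r=\lfloor(d-1)/2\rfloor$ and $q=\lfloor(k-1)/(2r)\rfloor$. Let $u$ be uniform on $\{1,\dots,q\}^r$, and let $v$ be uniform on $[0,1]^r$. Write $a(u)\in\{0,1\}^{rq}$ for the concatenated one-hot codes of $u_1,\dots,u_r$. For $\theta$ uniform on $[-\frac1{8r},\frac1{8r}]^{r^2q}$, define
$$f_\theta(u,v)=\langle\theta,a(u)\otimes v\rangle=\sum_{j=1}^r\langle\theta_{j,u_j},v\rangle.$$

Under $P_{\theta,\delta}$, with $0\le\delta\le1/2$, a sample is *active* with probability $\epsilon$. In that case
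$$Y=(u,v,f_\theta(u,v)+\delta Z),$$
and otherwise $Y=0$. The activity, $u$, $v$ and $Z$ are independent. Thus $Y\perp Z$ under $P_{\theta,0}$.

For $\delta>0$ the law is $\epsilon$-unfair. To see this, put $\theta_{j,0}=0$ and $\alpha_{js}=\langle\theta_{j,s}-\theta_{j,s-1},v\rangle$. Then $f_\theta=\sum_{j,s}\alpha_{js}\mathbf 1\{u_j\ge s\}$. Since $|\alpha_{js}|\le1/4$,
$$\alpha_{js}\mathbf 1\{u_j\ge s\}=(u_j-s+\tfrac12+\alpha_{js})_+-(u_j-s+\tfrac12)_+.$$
The bounded last coordinate $t$ needs one more unit. So a network of width $2rq+1\le k$ computes $t-f_\theta(u,v)=\delta Z$ on active samples. Its decision is constant on inactive samples, and its gap is $\epsilon$.

**Reduction to linear dependence.** Let $\mathcal D$ be the event that the vectors $a(u_i)\otimes v_i$ of the active samples in a batch are linearly dependent. Condition on all variables except $\theta$. Outside $\mathcal D$, the vector of active values $f_\theta(u_i,v_i)$ is a surjective linear image of $\theta$, so it has a density. Translating it by $(\delta Z_i)_i$ changes its law by $o(1)$ in total variation as $\delta\downarrow0$. Dominated convergence gives
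$$\frac1\lambda\le\limsup_{\delta\downarrow0}\ \mathbb E_\theta\big[\mathbb E_{P_{\theta,\delta}}\ell-\mathbb E_{P_{\theta,0}}\ell\big]\le2\Pr(\mathcal D).\tag{B.1}$$

If $b\le d$, apply the same argument without $u$, using the vectors $(1,v)$ with $v$ uniform on $[0,1]^{d-1}$. The head is then affine and $\Pr(\mathcal D)=0$. Hence $\Lambda(b)=\infty$.

**Probability of a dependence.** Suppose the active $a(u_i)$ can be split into $r$ independent families. Taking $v_i=e_j$ on the $j$-th family makes the tensors independent. Some maximal minor is therefore a nonzero polynomial in the $v_i$, and the tensors are independent almost surely.

By Lemma 4, it follows that on $\mathcal D$ there is almost surely a $\rho\ge1$ with the following property: the span of $\rho$ active codes contains the codes of $(r-1)\rho$ further active samples.

A subspace $V$ of dimension at most $\rho$ projects injectively onto some set of at most $\rho$ coordinates. If $\rho_j$ of these lie in the $j$-th one-hot block, then $V$ contains at most $\prod_j(1+\rho_j)\le(1+\rho/r)^r$ codes. Hence
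$$\Pr(a(u)\in V)\le\min(1,x_\rho)^r,\qquad x_\rho=\frac{r+\rho}{rq}.$$
A union bound over the $r\rho$ samples, and over the $\rho$ spanning ones among them, gives
$$\Pr(\mathcal D)\le\sum_{\rho\ge1}\Big(\frac{2eb\epsilon}{r\rho}\Big)^{r\rho}\min(1,x_\rho)^{r(r-1)\rho}.$$

The assumption on $b$ ensures $b\epsilon\le r^2q/(4e)$. The base of the first factor is then at most $(1+r/\rho)/(2x_\rho)$. Since $(1+r/\rho)^{r\rho}\le e^{r^2}$, the $\rho$-th term is at most
$$e^{r^2}\,2^{-r\rho}\min(1,x_\rho)^{r(r-2)\rho}.$$
For $\rho\le r\sqrt q$ we have $x_\rho\le2/\sqrt q$. Splitting the sum there yields
$$\Pr(\mathcal D)\le e^{r^2}\Big[(2/\sqrt q)^{r(r-2)}+2^{1-r^2\sqrt q}\Big]\le q^{-r^2/5}$$
for $r\ge4$ and sufficiently large $q$. Since $q\ge k/(2d)$, inequality (B.1) proves (a). ∎

### B.2 Part (b)

Put $r=\lfloor(d-3)/2\rfloor$. We multiply two hidden functions. The first makes distinct instances orthogonal with overwhelming probability. The second prevents a large batch from overcoming that probability.

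**The first factor.** Let $q$ be the largest power of two with $(r+1)q^2\le k/2$. Thus $q=\Omega(\sqrt{k/d})$. Choose $\psi:\mathbb Z\to\{-1,1\}$ with $\psi(t+q/2)=-\psi(t)$. For $u$ uniform on $\{0,\dots,q-1\}^{r+1}$ and $s\in\{0,\dots,q-1\}^r$, put
$$\chi_s(u)=\psi\Big(u_0+\sum_{i=1}^rs_iu_i\Big).$$

These functions have mean zero and are orthonormal. Indeed, for $s\ne s'$, the sum $\sum_i(s_i'-s_i)u_i$ is uniform modulo $q$ on a nontrivial subgroup. That subgroup contains $q/2$, and the sum is independent of the argument of $\chi_s$ modulo $q$.

Piecewise linear interpolation computes each $\chi_s$ with at most $k/2$ units.

**The second factor.** Let $p=\lceil2\log_2k\rceil$ and $K=\lfloor k/(4p+2)\rfloor$. Lemma 5, after a change of variable, gives a step function $\varphi:\mathbb R\to\{-1,1\}$ with at most $p$ jumps that is orthogonal, under the standard Gaussian law, to all polynomials of degree below $p$. Its Hermite expansion shows that
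$$|\mathbb E\,\varphi(G)\varphi(G')|\le|\varrho|^p\tag{B.2}$$
for jointly Gaussian standard variables with correlation $\varrho$.

Let $j$ be uniform on $\{1,\dots,K\}$, and let $v\sim N(0,I_r)$. For signs $\sigma_i$ and vectors $w_i\in\{\pm r^{-1/2}\}^r$, put
$$g(j,v)=\sigma_j\varphi(\langle w_j,v\rangle).$$

**The laws.** Let $Y=(u,j,j^2,v)$, with $u,j,v$ independent. For $\theta=(s,\sigma,w)$, define $P_\theta$ by
$$\mathbb E[Z\mid Y]=3\epsilon\,\chi_s(u)\,g(j,v).$$
Then $Z$ is uniform, and $\nu(\{\chi_s=g=1\})=3\epsilon/4$.

The function $(i-j)^2$ is affine in $(j,j^2)$. We have $\mathbf 1\{j=i\}=(1-(i-j)^2)_+$, and
$$\mathbf 1\{j=i,\ \langle w_i,v\rangle>t\}=\lim_{M\to\infty}\big[(A_M)_+-(A_M-1)_+\big],$$
where $A_M=M(\langle w_i,v\rangle-t)-M^2(i-j)^2$. Thus $g$ is an almost sure limit of networks $g_M$ with at most $K(2p+1)\le k/2$ units. The heads $\{\chi_s+g_M>1\}$ converge almost surely to $\{\chi_s=g=1\}$. Every $P_\theta$ is therefore $\epsilon$-unfair.

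**The second moment.** All $P_\theta$ have the same product law $P^\perp$. Draw $\theta,\theta'$ independently and uniformly. The chi-square divergence of the mixed batch law from $(P^\perp)^b$ is
$$\Xi=\mathbb E\Big(1+9\epsilon^2\,\mathbf 1\{s=s'\}\frac1K\sum_{i=1}^KX_i\Big)^b-1,$$
where $X_i=\sigma_i\sigma_i'\,\mathbb E_v[\varphi(\langle w_i,v\rangle)\varphi(\langle w_i',v\rangle)]$. The $X_i$ are i.i.d. and symmetric. With $\tau=9\epsilon^2b/K$, we obtain
$$\Xi\le q^{-r}\big(\mathbb E\cosh(\tau X_1)\big)^K.$$

Our assumptions ensure $\tau\le r/16$ and $k\le e^{r/16}$. Hoeffding's inequality gives $\Pr(|\langle w_1,w_1'\rangle|>1/2)\le2e^{-r/8}$. Together with (B.2), this yields
$$\mathbb E\cosh(\tau X_1)\le\cosh(\tau2^{-p})+2e^{-r/16}\le1+3/k.$$
Hence $\Xi\le e^3q^{-r}$. By Cauchy–Schwarz,
$$1/\lambda\le\mathbb E_\theta\mathbb E_{P_\theta}\ell-\mathbb E_{P^\perp}\ell\le\sqrt\Xi\le5q^{-r/2},$$
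which proves (b). ∎

## Appendix C. Proof of Theorem 3

### C.1 The penalty

Write $\hat y=(1,y)$. Given anchors $a=(a_1,\dots,a_n)$, define the *tests*
$$F_S(y)=\det\big(\hat y,(\hat a_i)_{i\in S}\big),\qquad G_{S,S',i}(y)=F_S(y)F_{S'}(a_i)-F_{S'}(y)F_S(a_i),$$
where $S,S'$ are $d$-subsets of $\{1,\dots,n\}$ and $i\le n$. Every test is affine in $y$.

Let $\mathcal A(a)$ be the partition according to which tests are positive, and let $\ell_0$ be its partition penalty. By Lemma 1 there are at most $n^{4d^2}$ atoms. Put $D(a)=\sum_{A\in\mathcal A(a)}|\nu(A)|$. Every union $Q$ of atoms has $|\nu(Q)|\le D(a)$. By (3.1) and Cauchy–Schwarz,
$$\int D\,d\mu^n\le n^{2d^2}\sqrt{\mathbb E_P\ell_0}.\tag{C.1}$$

We may reduce to laws with a density. Add independent $N(0,\tau^2I)$ noise to every feature in the batch, by scaling fixed standard Gaussian vectors. Each test value is a polynomial in $\tau$, so $\ell_0$ has a limit as $\tau\downarrow0$. Let $\ell$ be this limit averaged over the noise. Then
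$$\mathbb E_P\ell=\lim_{\tau\downarrow0}\mathbb E_{P_\tau}\ell_0,$$
where $P_\tau$ is the smoothed law. In particular, $\ell$ is centered.

If $\{f>0\}$ has gap at least $\epsilon$ under $P$, choose a small $\gamma>0$ with $P(f(Y)=\gamma)=0$. The head $\{f>\gamma\}$ then has $|\nu|\ge\epsilon/3$ under $P_\tau$ for all small $\tau$.

It therefore suffices to bound $\mathbb E_P\ell_0$ when $\mu$ has a density and $H=\{f>0\}\in\mathcal H_k$ satisfies $|\nu(H)|\ge\epsilon/3$. We ignore $\mu$-null sets from now on.

### C.2 Part (a)

We construct an adaptive experiment that knows $f$ and determines whether $Y\in H$ using few anchors. We then compare its anchors with an i.i.d. batch.

Draw $(Y,Z)\sim P$, and start with the cell $Q=\mathbb R^d$. A *round* draws new anchors independently from $\mu(\cdot\mid Q)$. It selects at most $k(d+1)^2$ tests, using only $f$ and the history. It then replaces $Q$ by the part on which these tests have the same outcomes as at $Y$. Given the history, $(Y,Z)$ has law $P(\cdot\mid Y\in Q)$.

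Call an affine function $h$ *settled* if $\mathbf 1\{h>0\}$ is constant on the current cell.

**Lemma 6.** *Given at most $k$ affine functions, there is a phase of $O(\log(2d))$ rounds, using $O(d)$ anchors, that settles each function with conditional probability at least $1/4$.*

*Proof.* The zero function is already settled. The following steps are carried out for all other functions $h$ at once, with shared anchors.

*First round.* Draw $2d+1$ anchors. Choose $p_0,\dots,p_d$ among them to maximize
$$\big|\det\big(\hat p_0/h(p_0),\dots,\hat p_d/h(p_d)\big)\big|.$$
Let $\lambda_i(y)$ be the barycentric coordinates for these points, and put $t_i=h(p_i)\lambda_i$. Then $h=\sum_it_i$, and each $t_i$ is a nonzero multiple of a test $F_S$. Split the cell by these tests.

Replacing $p_i$ by $Y$ multiplies the displayed quantity by $|t_i(Y)/h(Y)|$. If this factor exceeds one, then $Y$ belongs to every maximizing subset of the $2d+2$ points. At most $d+1$ points have this property, and the points are exchangeable. So, with probability at least $1/2$,
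$$\max_i|t_i(Y)|\le|h(Y)|.\tag{C.2}$$

*Further rounds.* In each of $s$ rounds, draw one anchor $a$. Split the cell by comparing every ratio $t_i/t_j$, $i\ne j$, with its value at $a$. The signs of the $t_j$ are already fixed, so these comparisons are given by tests $G_{S,S',i}$.

Consider the questions "is $t_i/t_j>\zeta$?" for $\zeta\in(2d)^{-1}\mathbb Z\cap[-1,1]$. There are at most $10d^3$ of them. Given the past, the values of a ratio at $Y$ and at $a$ are i.i.d. and have no atoms. They lie on the same side of $\zeta$ with probability at least $1/2$. By symmetry, the value at $a$ lies between $\zeta$ and the value at $Y$ with probability at least $1/4$. When this happens, the answer becomes constant on the cell.

Choose the least $s$ with $10d^3(3/4)^s\le1/4$. With probability at least $1/4$, all answers are constant and (C.2) holds.

On this event, let $j$ maximize $|t_j(Y)|$. Throughout the cell, each of the $d$ ratios $t_i/t_j$ with $i\ne j$ is within $1/(2d)$ of its value at $Y$. Thus $h/t_j$ is within $1/2$ of its value at $Y$, which has modulus at least $1$ by (C.2). Since $t_j$ has constant sign, $h$ is settled. ∎

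Choose $p=O(L)$ with $(k+1)(3/4)^p\le\epsilon/12$. Run $p$ phases on the hidden pre-activations of $f$. If all are settled, then $f$ is affine on the cell, and we run $p$ more phases on that affine function. Otherwise we draw the same number of anchors without splitting. With probability at least $1-\epsilon/12$, the indicator $\mathbf 1_H$ is constant on the final cell $Q$. Since $\nu(H)=\mathbb E[\nu(H\cap Q)/\mu(Q)]$, we get
$$\frac\epsilon3\le\frac\epsilon{12}+\mathbb E\frac{|\nu(Q)|}{\mu(Q)}.\tag{C.3}$$

The experiment uses $n=O(dL)$ anchors and $O(L^2)$ rounds. By Lemma 1, each round has $e^{O(dL)}$ possible outcomes, which we number lexicographically. The sequence $\omega$ of outcome numbers thus ranges over a fixed set of size $N=e^{O(dL^3)}$.

The pair $(\omega,a)$ determines all the cells. Let $Q^{(i)}$ be the cell from which $a_i$ is drawn, and put
$$w(\omega,a)=\prod_{i=1}^n\frac{\mathbf 1\{a_i\in Q^{(i)}\}}{\mu(Q^{(i)})},$$
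with $w=0$ for impossible histories. The outcome probabilities telescope. Hence $(\omega,a)$ has density $\mu(Q)\,w(\omega,a)$ with respect to counting measure times $\mu^n$. Moreover, $\int w(\omega,\cdot)\,d\mu^n\le1$ for each $\omega$, and $w\le\mu(Q)^{-n}$.

The expectation in (C.3) equals $\sum_\omega\int|\nu(Q)|\,w\,d\mu^n$. Put $\eta=\epsilon/(12N)$. Cells with $\mu(Q)\le\eta$ contribute at most $N\eta=\epsilon/12$. For the other cells, $w\le\eta^{-n}$ and $|\nu(Q)|\le D(a)$. By (C.1),
$$\epsilon/6\le N\eta^{-n}n^{2d^2}\sqrt{\mathbb E_P\ell_0}.$$
Since $n\log(1/\eta)=O(d^2L^4)$, part (a) follows. ∎

### C.3 Part (b)

Take $n=d(d+1)$. Let $h$ be a nonzero affine function, and let $0<\eta<1/2$. Call a $d$-tuple *$\eta$-good for $h$* if one side of the hyperplane it spans differs from $\{h>0\}$ by $\mu$-measure at most $\eta$. We claim that
$$\mu^d(\eta\text{-good tuples})\ge(\eta/d)^{O(d)}.\tag{C.4}$$

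To prove this, draw $m=O((d/\eta)\log(d/\eta))$ points. By Lemma 2(a), with probability at least $1/2$, every rational halfspace that agrees with $\{h>0\}$ on the sample is within $\eta$ of it. The affine functions with weakly correct signs on the sample form a pointed cone with nonempty interior. An extreme ray of this cone vanishes at $d$ sample points and is a limit of rational interior points. Those $d$ points are $\eta$-good. A union bound over the $d$-subsets gives (C.4).

There are at most $(k+1)^d$ activation patterns $\sigma$. On the region of pattern $\sigma$, the network equals an affine function $f_\sigma$. When specifying positivity sets, replace any identically zero function by $-1$. Independently draw tuples from $\mu^d$, conditioned as follows:

- For each hidden pre-activation, draw an $\epsilon/(12k)$-good tuple. The conditioning event has probability $e^{-O(dL)}$.
- For each $f_\sigma$, draw an $\epsilon/(12(k+1)^d)$-good tuple. The conditioning event has probability $e^{-O(d^2L)}$.

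Replace every halfspace in the description of $H$ by its approximation. The resulting set $\hat H$ satisfies $\mu(H\triangle\hat H)\le\epsilon/6$, so $|\nu(\hat H)|\ge\epsilon/6$.

Almost surely, no $d+1$ of the approximate hidden hyperplanes share a point. Applying Lemma 3 to each of their cells gives
$$\epsilon/6\le\sum_\sigma\sum_{|J|\le d}|\nu(E_{\sigma,J})|.$$
Here $E_{\sigma,J}$ is the intersection of the approximation to $\{f_\sigma>0\}$ with one side of each hidden hyperplane indexed by $J$. There are at most $(k+1)^{2d}$ terms.

For a given term, let $a$ consist of its at most $d+1$ defining tuples, padded to length $n$ with independent draws. Then $|\nu(E_{\sigma,J})|\le D(a)$, and $a$ has density at most $e^{O(d^2L)}$ with respect to $\mu^n$. Taking expectations and using (C.1) gives
$$\epsilon/6\le e^{O(d^2L)}\sqrt{\mathbb E_P\ell_0}.$$
This proves (b). ∎

## Appendix D. Proof of Theorem 4

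We first show that unlabeled points suffice to choose a small partition adapted to an unknown member of a finite class. For a partition $\mathcal A$, let $\operatorname{err}_\mu(H,\mathcal A)$ be the least value of $\mu(H\triangle E)$ over unions $E$ of atoms.

**Lemma 7.** *Let $\mathcal C\subset\mathcal H$ be finite. There is a randomized rule that maps $n$ points to a partition $\mathcal A$ generated by $N$ members of $\mathcal C$, with the following property. For every $\mu$ and every $H\in\mathcal C$, if the points are i.i.d. from $\mu$, then*
$$\mathbb E\operatorname{err}_\mu(H,\mathcal A)\le\frac{\log|\mathcal C|}{n}+\frac{\log_2\Pi^*(N+1)}{N+1}.$$

*Proof.* Replace each point by the atom of $\mathcal C$ that contains it. There are then finitely many deterministic rules, and the loss is bounded. By the minimax theorem and compactness of the set of mixed rules, it suffices to achieve the bound on average for each finitely supported prior on $(\mu,H)$.

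Fix such a prior, and draw $X_1,\dots,X_n$ from $\mu$. The chain rule gives
$$\sum_{t=1}^nI(H;X_t\mid X_1,\dots,X_{t-1})\le\log|\mathcal C|.$$
Choose $t$ whose term is at most $\log|\mathcal C|/n$, and write $B=(X_1,\dots,X_{t-1})$ and $X=X_t$. The rule draws $H_1,\dots,H_N$ independently from the posterior law of $H$ given $B$, and returns the partition that they generate.

For the analysis, let $\hat H$ be the union of the atoms in which $H$ holds more than half of the mass, under the law of $X$ given $B$. Let $\mathcal E=\{X\in H\triangle\hat H\}$. Given $(\mu,H,B,H_1,\dots,H_N)$, the point $X$ has law $\mu$. Thus the average loss is at most $\mathbb P(\mathcal E)$, where $\mathbb P$ is the law of $(B,X,H,H_1,\dots,H_N)$.

Let $\mathbb Q$ be the law obtained by redrawing $X$ from its conditional law given $B$ alone. Then
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=I(H;X\mid B)\le\log|\mathcal C|/n.$$

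Put $H_{N+1}=H$. Under $\mathbb Q$ and given $B$, the sets $H_1,\dots,H_{N+1}$ are i.i.d. and independent of $X$. Let $e_j$ be the entropy in bits of $\mathbf 1_{H_j}(X)$, conditional on $B$, on all $N+1$ sets, and on the preceding $j-1$ indicators. The $e_j$ sum to at most $\log_2\Pi^*(N+1)$, and they are nonincreasing by exchangeability. Since $2\min(x,1-x)$ is at most the binary entropy of $x$,
$$2\,\mathbb Q(\mathcal E)\le e_{N+1}\le\frac{\log_2\Pi^*(N+1)}{N+1}.$$

Finally, the variational inequality for relative entropy gives
$$\mathbb P(\mathcal E)\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\log\mathbb E_{\mathbb Q}e^{\mathbf 1_{\mathcal E}}\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+2\,\mathbb Q(\mathcal E).$$
Combining the three bounds proves the lemma. ∎

*Proof of Theorem 4.* Enumerate $\mathcal H$. For each subset that $\mathcal H$ cuts from the first $n$ anchors, keep the first member that cuts it. This gives a family $\mathcal C$ of size at most $\Pi(n)$. Apply the rule of Lemma 7 for $\mathcal C$ to the next $n$ anchors, and take the resulting partition penalty. It is measurable because only countably many families $\mathcal C$ occur.

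Let $H'\in\mathcal C$ agree with $H$ on the first $n$ anchors. Integrating Lemma 2(a) gives
$$\mathbb E\,\mu(H\triangle H')\le\frac{2\log_2\Pi(2n)+5}{n}.$$
We also have
$$|\nu(H)|\le\mu(H\triangle H')+\operatorname{err}_\mu(H',\mathcal A)+\sum_{A\in\mathcal A}|\nu(A)|.$$
Take expectations, applying Lemma 7 conditionally on the first $n$ anchors. The last term is bounded using (3.1), Cauchy–Schwarz and $|\mathcal A|\le\Pi^*(N)$. ∎

## Appendix E. Proof of Theorem 1

Theorem 2 gives the lower bounds. Theorem 3 and the monotonicity of $\Lambda$ give the upper bounds in the first regime.

For the other two regimes, let $\mathcal H$ be the countable class of heads with rational parameters. Every set $\{f>0\}\in\mathcal H_k$ is a pointwise limit of these: approximate $f-2/i$ within $1/i$ on the ball of radius $i$. An $\epsilon$-unfair law therefore has $\sup_{H\in\mathcal H}|\nu(H)|\ge\epsilon/2$.

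**Second regime.** By Lemma 1, we can choose $n=O(kdL/\epsilon)$ and $N=O(dL/\epsilon)$ so that the last two terms in Theorem 4 sum to at most $\epsilon/4$. Every $\epsilon$-unfair law then satisfies
$$\mathbb E_P\ell\ge\frac{\epsilon^2}{16(Nk+1)^{2d}}=e^{-O(dL)}.$$

**Third regime.** Let $\phi$ be the indicator of the event
$$\sup_{H\in\mathcal H}\Big|\frac1b\sum_{i=1}^bz_i\mathbf 1_H(y_i)\Big|>\frac\epsilon4.$$
Apply Lemma 2(b) with $t=\epsilon/10$ to the families $\{H\times\{1\}\}$ and $\{H\times\{-1\}\}$. For $b\ge CkdL/\epsilon^2$ and any law, all these averages are within $\epsilon/5$ of their means with probability at least $3/4$. Thus an $\epsilon$-unfair $P$ has $\mathbb E_P\phi\ge3/4$ and $\mathbb E_{P^\perp}\phi\le1/4$. The function $\ell=\phi-\bar\phi$ is a centered penalty with $\mathbb E_P\ell\ge1/2$, so $\Lambda(b)\le2$. ∎
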